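\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\DeclareMathOperator{\arctanh}{arctanh}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\bce}{bce}

\title{Ordinal Potential-based Player Rating\\ with Linearly Many Basis Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vadori and Savani showed that a game without ties is transitive exactly when a potential, which can be computed as an Elo rating, reproduces the signs of its payoffs. Recovering the payoffs themselves took up to $n(n-1)/2$ monotone basis functions for $n$ players. We prove that $O(n)$ functions suffice. More generally, every game with distinct payoff amplitudes has sign-order $O(n)$. This is optimal, since a random transitive game has sign-order $(\sqrt2+o(1))n$. We also give the sharp form of their condition for Elo ratings to preserve transitivity, and a version valid for any match schedule. Finally, we show that the sign-rank of a game without ties is achievable by cyclic disks if and only if the game is not transitive. This proves one direction of their conjecture and disproves the other.
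\end{abstract}

\section{INTRODUCTION}

The Elo system \cite{elo} describes each player of a competitive game by one number, and predicts a match from the difference of two such numbers. The data it summarizes form an antisymmetric payoff matrix, that is, a symmetric zero-sum game whose strategies are the players \cite{open}. This game is \emph{transitive} if the relation ``beats'' is transitive, \emph{cyclic} if a cycle of wins visits every player, and \emph{hybrid} otherwise. Empirical games usually contain both a hierarchy and cycles \cite{tops}.

A common way to model both is to decompose the game into matrices of rank two, called disks \cite{reeval,open,BCG}. Bertrand, Czarnecki and Gidel \cite{BCG} proved that a disk in general position is transitive or cyclic, and noted that Elo can misrank the players of a transitive game. Tang, Wang and Jin \cite{TWJ} exhibited further failures caused by matchmaking. In a round robin, the Elo order is the order of total scores. This fact goes back to Zermelo and Ford \cite{zermelo,ford}, and \cite{szcz} gives a recent extension. Rajkumar, Veerathu and Mir \cite{RVM} studied the rank needed to represent a given pattern of wins.

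The work closest to ours is that of Vadori and Savani \cite{VS}. They transform the payoffs by odd increasing maps, called basis functions, and show that Elo preserves transitivity after a suitable transformation. They deduce that transitive games without ties are characterized by an ordinal potential. The potential only accounts for signs. To account for amplitudes they introduce the \emph{sign-order}, the number of basis functions needed to rebuild the game from a matrix of minimum rank with the same signs. Their upper bound is $n(n-1)/2$, one function per pair of players, and we know of no later improvement.

\textbf{Outline of the paper.} Section~\ref{secpot} first sharpens the computation of the potential, and then passes from the potential to the payoffs. The idea is to multiply entry $(i,j)$ of a low-rank matrix by $v_iv_j$, with random positive $v_i$. This keeps the rank and the signs but reorders the amplitudes. The number of basis functions becomes the length of a longest decreasing subsequence of sums $x_i+x_j$, listed in an order dictated by the game. These $\binom n2$ sums depend on only $n$ variables. We show that the length is nevertheless $O(n)$, as it would be for independent terms. Section~\ref{seccyc} treats cyclic disks. All proofs are in Appendix~\ref{app}.

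\textbf{Our contributions.} \emph{Characterization of transitive games at the level of payoffs.} Our main result, Theorem~\ref{thmmain}, reconstructs a transitive game exactly from a rescaled potential game with $O(n)$ monotone functions. The bound is optimal up to a constant and extends to arbitrary games. \emph{Hyperbolic Elo rating.} Theorem~\ref{thmelo} gives the sharp condition for preserving transitivity, and covers hybrid games and missing entries. \emph{Cyclic decompositions.} Theorem~\ref{thmcyc} settles Conjecture~1 of \cite{VS} as stated. It also reduces the number of disks sharing a maximal cycle from $2n-5$ to a constant multiple of the sign-rank.

\section{POTENTIAL-BASED RATING: FROM SIGNS TO PAYOFFS}
\label{secpot}

\textbf{Notations.} Functions act on matrices entrywise. We put $\sigma(x):=(1+e^{-x})^{-1}$, $\varphi_\beta(x):=\beta^{-1}\tanh(\beta x)$ and $\bce(y,\hat y):=-y\ln\hat y-(1-y)\ln(1-\hat y)$. We write $A\sim B$ if $A$ and $B$ have the same sign in every entry. For a vector $v$ with positive entries, $A^v$ is the matrix with entries $v_iv_jA_{ij}$. It has the rank and the signs of $A$.

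\textbf{Setup and definitions.} We follow the terminology of \cite{VS}. A game among $n\geq3$ players is an antisymmetric matrix $P\in[-1,1]^{n\times n}$, where $(1+P_{ij})/2$ is the probability that $i$ wins against $j$. If $P_{ij}>0$ we write $i\to j$ and call this a win. The game is \emph{regular} if $P_{ij}\neq0$ for $i\neq j$. It is \emph{transitive} if $i\to j\to k$ implies $i\to k$. It is \emph{cyclic} if it has a cycle of wins that visits each player once, called a \emph{maximal cycle}.

The numbers $|P_{ij}|$, $i<j$, are the \emph{amplitudes}. The smallest and largest nonzero amplitudes are $P_{min}$ and $P_{max}$. We call $P$ \emph{generic} if its nonzero amplitudes are distinct. A \emph{potential} of $P$ is a vector $\Phi$ such that $P_{ij}>0\Leftrightarrow\Phi_i>\Phi_j$. Theorem~2 of \cite{VS} states that a regular game is transitive if and only if it has a potential.

\begin{definition}\textbf{(Elo rating under a schedule)}
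A schedule is a family of weights $w_{ij}=w_{ji}\geq0$ such that the pairs of positive weight, called observed, form a connected graph on the players. The round robin has all weights equal to one. The Elo rating $\varepsilon$ of a game $Q$ with entries in $(-1,1)$ minimizes
\[
\sum_{i<j}w_{ij}\bce\Big(\frac{1+Q_{ij}}2,\ \sigma(\varepsilon_i-\varepsilon_j)\Big).
\]
We write $w_{tot}:=\sum_{i<j}w_{ij}$, and $w_{min}$ for the smallest positive weight.
\end{definition}

Theorem~1 of \cite{VS} shows that for large $\beta$, the round-robin Elo rating of $\varphi_\beta(P)$ is a potential of a regular transitive game $P$. It assumes a bound on the ratio of the transformed amplitudes, and also that these amplitudes are small. The second assumption forces $\beta$ to be at least of order $n^2$. We remove it and make the first one sharp.

\begin{theorem}\label{thmelo}\textbf{(Sharp preservation of transitivity)}
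Let $P$ be a regular game.

(i) Let $\varphi$ be odd and strictly increasing, with $\varphi(P_{max})<1$ and
\begin{equation}\label{sharp}
n\,\varphi(P_{min})>(n-2)\,\varphi(P_{max}).
\end{equation}
Then the round-robin Elo rating of $\varphi(P)$ satisfies $\varepsilon_i>\varepsilon_j$ for every win $i\to j$ lying on no cycle. In particular, it is a potential if $P$ is transitive. For $\varphi=\varphi_\beta$ it suffices that $\beta\geq\ln(n-1)/(2P_{min})$. If \eqref{sharp} fails, the conclusion fails for some regular transitive game with the same $P_{min}$ and $P_{max}$.

(ii) For any schedule and any $\beta\geq\ln(2w_{tot}/w_{min})/(2P_{min})$, the Elo rating of $\tanh(\beta P)$ satisfies $\varepsilon_i>\varepsilon_j$ for every observed win $i\to j$ lying on no cycle of observed wins.
\end{theorem}

Part (i) is a short combination of the Zermelo--Ford fact with a row-sum estimate from \cite{VS}. In part (ii) the factor $\beta^{-1}$ of $\varphi_\beta$ has to be dropped, as Remark~\ref{remsched} shows. We now turn from signs to payoffs.

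\begin{definition}\textbf{(Basis functions, sign-rank and sign-order \cite{VS})}
A basis function is an odd, strictly increasing map $\R\to\R$. Functions $\phi_1,\dots,\phi_M$ reconstruct $P$ from $A$ if every entry satisfies $P_{ij}=\phi_{m(i,j)}(A_{ij})$ for some label $m(i,j)$. The sign-rank of $P$ is the least rank of an antisymmetric $A\sim P$. The sign-order $\tau_P$ is the least number of basis functions that reconstruct $P$ from some antisymmetric $A\sim P$ of that rank.
\end{definition}

To cover games with repeated amplitudes, we call a function a \emph{weak basis function} if it is odd, nondecreasing, and positive on $(0,\infty)$. Such functions still preserve signs. The following is our main result.

\begin{theorem}\label{thmmain}\textbf{(Linearly many basis functions suffice)}
There is an absolute constant $C$ with the following property. For every game $P$ and every antisymmetric $A\sim P$, there is a positive vector $v$ such that at most $Cn$ weak basis functions reconstruct $P$ from $A^v$. If $P$ is generic, they can be taken to be basis functions. In particular:

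(i) A regular game $P$ is transitive if and only if
\[
P_{ij}=\phi_{m(i,j)}\big(v_iv_j(\Phi_i-\Phi_j)\big)\qquad\forall i,j
\]
for some vector $\Phi$, some positive vector $v$ and at most $Cn$ weak basis functions. Any potential can serve as $\Phi$, for instance the rating of Theorem~\ref{thmelo}(i).

(ii) Every generic game, whether transitive, cyclic or hybrid, has $\tau_P\leq Cn$.
\end{theorem}

The matrix in (i) is the transitive disk of \cite{BCG,VS}, with strengths $\Phi_i$ and consistencies $v_i$. Taking signs in (i) gives back the characterization in \cite{VS}. The next result shows that the linear bound cannot be improved, even for transitive games.

\begin{proposition}\label{proplow}\textbf{(Sign-order of a random game)}
For each $n$, fix a regular sign pattern of sign-rank $o(n/\ln n)$, for example a transitive one. Draw the amplitudes independently and uniformly from $(0,1)$. Then $\tau_P/n\to\sqrt2$ in probability. The same holds if weak basis functions are allowed.
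\end{proposition}

Theorem~\ref{thmmain} rests on a statement about the complete graph $K_n$. Fix a linear order on its edges. Given $x\in[0,1]^n$, put $s_e:=x_i+x_j$ for $e=ij$. A \emph{chain} is a set of edges along which $s_e$ is nonincreasing in the given order. Its edges need not form a path.

\begin{proposition}\label{propchain}\textbf{(Chains of random sums)}
There is an absolute constant $C$ such that, for every order on the edges of $K_n$ and $x$ uniform in $[0,1]^n$, with probability at least $\frac12$ every chain has at most $Cn$ edges.
\end{proposition}

The difficulty is that a chain may place many edges on few vertices, where there is little randomness. We show that a small sample of those vertices then locates the chain so precisely that too few of the other vertices can fit it. Describing a large object through a small sample is the idea behind the container method of Kleitman and Winston \cite{KW}.

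\section{DECOMPOSING A GAME INTO CYCLIC DISKS}
\label{seccyc}

\textbf{Sign-rank and cyclic disks.} A disk is a matrix $Disk(u,v):=uv^T-vu^T$. Its entries are $\det(z_i,z_j)$, where $z_i:=(u_i,v_i)\in\R^2$. An antisymmetric matrix has rank at most $2r$ if and only if it is a sum of $r$ disks. We say that the sign-rank $2r$ of $P$ is \emph{achievable by cyclic disks} if $P$ has the signs of a sum of $r$ cyclic disks.

Theorem~3 of \cite{VS} expresses the signs of a regular cyclic game through disks that share a prescribed maximal cycle. Its proof uses up to $2n-5$ disks for $n\geq5$. Conjecture~1 of \cite{VS} predicts that, among regular games, the cyclic ones are exactly those whose sign-rank is achievable by cyclic disks.

\begin{theorem}\label{thmcyc}\textbf{(The number of cyclic disks is governed by the sign-rank)}
Let $P$ be a regular game of sign-rank $2r$.

(i) The sign-rank of $P$ is achievable by cyclic disks if and only if $P$ is not transitive.

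(ii) If $P$ is cyclic with maximal cycle $\OO$, then $P$ has the signs of a sum of at most $\min(15r+2,\,n-2)$ disks, each of which has $\OO$ as a maximal cycle.
\end{theorem}

Thus cyclic games have the conjectured property, but so do all regular hybrid games. An example is rock-paper-scissors with a fourth player who loses to everyone. Any decomposition needs at least $r$ disks, so (ii) is optimal up to a constant factor for each individual game.

\section{CONCLUSION AND FUTURE RESEARCH}

A potential and a vector of consistencies recover all payoffs of a regular transitive game through $O(n)$ monotone functions, and order $n$ is typically needed. Three questions remain open. First, our constant $C$ is very large, and we do not know whether the worst case is $(\sqrt2+o(1))n$. Second, when amplitudes repeat, our exact reconstruction uses nondecreasing functions, so it does not bound the sign-order defined with strictly increasing ones. Third, we do not know whether $r$ disks suffice in Theorem~\ref{thmcyc}(ii), where the disks must share a maximal cycle.

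\appendix
\section{PROOFS AND TECHNICAL COMMENTS}
\label{app}

The Elo loss is strictly convex and coercive modulo constant vectors. The rating therefore exists, is unique up to a shift, and satisfies
\begin{equation}\label{foc}
\sum_{k\neq i}w_{ik}\tanh\frac{\varepsilon_i-\varepsilon_k}{2}=\sum_{k\neq i}w_{ik}Q_{ik}\qquad\forall i.
\end{equation}

\begin{remark}\label{remsched}\textbf{(A schedule on which $\varphi_\beta$ fails for every $\beta$)}
Take $n=5$ and $P_{ij}=\frac12$ for $i<j$. Let $w_{12}=w_{23}=w_{34}=w_{15}=1$ and $w_{45}=\frac14$, the other weights being zero. Put $c:=\varphi_\beta(\frac12)<\frac12$ and $f_{ij}:=\tanh\frac{\varepsilon_i-\varepsilon_j}2$. For $Q=\varphi_\beta(P)$, equation \eqref{foc} gives
\[
c-f_{12}=c-f_{23}=c-f_{34}=f_{15}-c=\tfrac14(c-f_{45}).
\]
If $\varepsilon_4\geq\varepsilon_5$, the common value is at most $c/4$. Since $z\leq\arctanh z\leq z/(1-z^2)$ on $[0,1)$, we get $\frac{\varepsilon_1-\varepsilon_4}2\geq\frac{9c}4>\frac{80c}{39}\geq\frac{\varepsilon_1-\varepsilon_5}2$, a contradiction. So $\varepsilon_4<\varepsilon_5$, although $4\to5$.
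\end{remark}

\begin{remark}\textbf{(Repeated amplitudes)}
If $\phi$ is a weak basis function and $\eta>0$, then $x\mapsto\phi(x)+\eta x$ is a basis function. By Theorem~\ref{thmmain}, $Cn$ strictly increasing functions therefore reconstruct any game from $A^v$ with arbitrarily small error.
\end{remark}

\begin{remark}\textbf{(A bound with a small constant)}
Theorem~\ref{thmmain} also holds with $4n^{4/3}$ in place of $Cn$. Let $k:=\lceil n^{2/3}\rceil$. The sums on a forest with $k$ edges have joint density at most $1$ on $[0,2]^k$, so the forest is a chain with probability at most $2^k/k!$. Hence for some $x$ with distinct sums, at most $(en^2/k)^k$ ordered $k$-tuples of distinct edges form a forest that is a chain. The components of a forest with fewer than $k$ edges contain at most $\binom k2$ pairs of vertices. A chain with $L>\binom k2$ edges thus contains at least $(L-\binom k2)^k$ such tuples. It follows that $L\leq en^2/k+\binom k2\leq4n^{4/3}$, and this $x$ can be used in Appendix~\ref{appmain}.
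\end{remark}

\subsection{Proof of Theorem~\ref{thmelo}}

(i) Let $Q:=\varphi(P)$. In the round robin, the left side of \eqref{foc} is the value at $\varepsilon_i$ of the strictly increasing function $y\mapsto\sum_k\tanh\frac{y-\varepsilon_k}2$. So the ratings are ordered as the row sums of $Q$.

Let $i\to j$ lie on no cycle. For $k\neq i,j$ we cannot have $j\to k\to i$. In the three remaining cases, $Q_{ik}-Q_{jk}\geq\varphi(P_{min})-\varphi(P_{max})$. The indices $k=i,j$ together contribute $2Q_{ij}$. Therefore
\[
\sum_k(Q_{ik}-Q_{jk})\geq n\varphi(P_{min})-(n-2)\varphi(P_{max})>0.
\]
If $\beta\geq\ln(n-1)/(2P_{min})$, then $\tanh(\beta P_{min})\geq\frac{n-2}n$. Since $\tanh(\beta P_{max})<1$, condition \eqref{sharp} holds for $\varphi_\beta$.

For sharpness, consider the transitive game with entries $P_{min}$ at $(1,k)$ for $k>1$, and $P_{max}$ at $(i,j)$ for $1<i<j$. After applying $\varphi$, its first row sum minus its second equals $n\varphi(P_{min})-(n-2)\varphi(P_{max})$. So $\varepsilon_1\leq\varepsilon_2$ when \eqref{sharp} fails.

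(ii) Let $U$ consist of $j$ and the players reachable from $j$ along observed wins. Then $i\notin U$, and $P_{kl}\leq-P_{min}$ for every observed pair with $k\in U$, $l\notin U$. Sum \eqref{foc} over $U$. The pairs inside $U$ cancel, and the identity $1+\tanh(y/2)=2\sigma(y)$ gives
\[
w_{ij}\,\sigma(\varepsilon_j-\varepsilon_i)\leq\sum_{k\in U,\,l\notin U}w_{kl}\,\sigma(\varepsilon_k-\varepsilon_l)=\sum_{k\in U,\,l\notin U}w_{kl}\,\sigma(2\beta P_{kl})<w_{tot}\,e^{-2\beta P_{min}}\leq\frac{w_{min}}2.
\]
Thus $\sigma(\varepsilon_j-\varepsilon_i)<\frac12$. \qed

\subsection{Proof of Proposition~\ref{propchain}}

Let $C\geq2^{40}$ be a large integer and $L:=Cn$. A \emph{scale} is an integer $\ell\geq1$ with $2^{40(\ell-1)}\leq n$. At scale $\ell$ we put
\[
q:=2^\ell,\qquad b:=q^{40},\qquad \nu:=L/b\geq1,\qquad k_1:=\lceil\nu q\rceil,\qquad k_2:=\lceil\nu/q\rceil,
\]
\[
p:=q^{-3},\qquad g:=q^{11},\qquad h:=qg/L,\qquad W:=q^3g\nu,\qquad D:=bq^4.
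\]
Note that $WhD=q^{30}$. We write $X\lesssim Y$ if $X\leq c\,\ell^{c'}Y$, where $c,c'$ are absolute constants. In particular, they do not depend on $C$.

\textbf{Regions.} A \emph{region} $R$ assigns to each edge $e$ a finite union of intervals $R_e$, of total length $|R_e|$. It \emph{captures} $e$ if $s_e\in R_e$. For a set $U$ of vertices, let $d_R(i,U)$ be the number of captured edges $ij$ with $j\in U$, and let
\[
\mu_R(U):=\sum_{j\in U}\sum_{i\neq j}|R_{ij}|.
\]
An edge \emph{touches} $U$ if it has an endpoint in $U$. The \emph{stretch} between two edges is the set of edges of $K_n$ lying between them in the given order, ends included. We use two kinds of regions.

\emph{Staircases.} Cut the ordered list of edges into $B\leq nq$ consecutive blocks of at most $\lceil n/q\rceil$ edges. For $k\in\{k_1,k_2\}$, cut $[0,2]$ into closed intervals $J_1,\dots,J_k$ of length $2/k$, numbered from the top down. A sequence of integers $1=c_0\leq c_1\leq\dots\leq c_k=B$ defines a \emph{$k$-staircase}: $R_e$ is the union of those $J_a$ for which the block of $e$ has index in $[c_{a-1},c_a]$.

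Every chain is captured by some $k$-staircase. Indeed, for $0<a<k$, take for $c_a$ the block of the last edge of the chain whose sum lies in $J_1\cup\dots\cup J_a$, or $1$ if there is none. The ranges $(c_{a-1},c_a]$ are disjoint, so every $k$-staircase and every $U$ satisfy
\begin{equation}\label{mass}
\mu_R(U)\leq\frac2k\big(n|U|+2k\lceil n/q\rceil\big)\lesssim\frac{L|U|}{k}+\frac Lq.
\end{equation}
The number $N_k$ of $k$-staircases is at most $\binom{B+k}{k}\leq(e(B+k)/k)^k$. Since $B/k\leq bq^2$, we have $\ln N_k\lesssim k$.

\emph{Refinements.} Given a $k_2$-staircase $R$ and a set $U$, let $F(R,U)$ be the set of captured edges with both endpoints in $U$. For $e$ touching $U$, let $R^U_e$ be the union of the intervals $[s_f-h,s_f+h]$ over those $f\in F(R,U)$ for which the stretch between $e$ and $f$ contains at most $W$ edges touching $U$. For other edges let $R^U_e:=\emptyset$. The region $R^U$ depends on $x$ only through $(x_j)_{j\in U}$. Each $f$ contributes to at most $2W$ edges $e$, and each $e$ is counted at most twice in $\mu$. Hence
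\begin{equation}\label{mass2}
\mu_{R^U}(U)\leq8Wh\,|F(R,U)|.
\end{equation}

\begin{lemma}\label{lemunif}
With probability at least $\frac12$, the inequality
\[
\sum_{i\notin U}\min\big(t,\,d_{R'}(i,U)\big)\lesssim\mu_{R'}(U)+t\,(|U|+k)
\]
holds simultaneously for all scales, all sets $U$, and all of the following choices:

(a) $k=k_1$, $t=b/q^2$, and $R'$ is a $k_1$-staircase;

(b) $k=k_2$, $t=1$, and $R'$ is a $k_2$-staircase;

(c) $k=k_2$, $t=11pb$, and $R'=R^U$ for a $k_2$-staircase $R$.
\end{lemma}

\textbf{Proof.} Fix a scale, a set $U$, a case and a staircase. Condition on $(x_j)_{j\in U}$, which determines $R'$. The variables $Y_i:=\min(1,d_{R'}(i,U)/t)$, $i\notin U$, are then independent and lie in $[0,1]$. An edge $ij$ with $i\notin U$ and $j\in U$ is captured with probability at most $|R'_{ij}|$, so $\sum_i\EE Y_i\leq\mu_{R'}(U)/t$. As $e^y\leq1+2y$ on $[0,1]$, we get $\EE\exp(\sum_iY_i)\leq\exp(2\mu_{R'}(U)/t)$. By Markov's inequality,
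\[
t\sum_{i\notin U}Y_i\leq2\mu_{R'}(U)+t\ln(1/\pi)
\]
except with probability at most $\pi$. Choose
\[
\pi:=\frac{2^{-\ell}\,\theta^{|U|}(1-\theta)^{n-|U|}}{6N_k},\qquad\theta:=q^{-41}.
\]
These numbers sum to at most $\frac12$ over all choices. Since $\theta n\leq\nu/q\leq k$, we have $\ln(1/\pi)\lesssim|U|+k$. \qed

\medskip
Fix $x$ for which the conclusion of Lemma~\ref{lemunif} holds. It holds for every $U$, so we may average it over a random $U$. Suppose that there is a chain $G$ with exactly $L$ edges. We derive a contradiction when $C$ is large enough. Degrees refer to $G$ unless stated otherwise.

\textbf{Step 1: choosing a scale.} Assign an edge of $G$ to scale $\ell$ if the larger degree of its endpoints lies in $[2^{40(\ell-1)},2^{40\ell})$. Since $\sum_\ell1/(2\ell^2)<1$, some scale $\ell$ receives a set $G_1$ of at least $L/(2\ell^2)$ edges. We work at this scale from now on.

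All endpoints of $G_1$ have degree less than $b$. So $|G_1|\leq nb/2$, which gives $C\leq\ell^2q^{40}$. By taking $C$ large, we may therefore assume that $q$ exceeds any given absolute constant. In particular, each quantity shown below to be $\lesssim L/q$ is at most $|G_1|/4$.

\textbf{Step 2: removing endpoints of low degree.} Let $S_0$ and $S$ be the sets of vertices of degree at least $2^{-40}b$ and at least $b/q^2$, respectively. Then $S_0\subset S$, $|S_0|\lesssim\nu$ and $|S|\leq2\nu q^2$. Every edge of $G_1$ touches $S_0$.

Take a $k_1$-staircase $R'$ capturing $G$. By Lemma~\ref{lemunif}(a) and \eqref{mass}, the number of edges of $G_1$ with an endpoint outside $S$ is at most
\[
\sum_{i\notin S_0}\min\big(b/q^2,\,d_{R'}(i,S_0)\big)\lesssim\frac{L\nu}{\nu q}+\frac Lq+\frac b{q^2}\,\nu q\lesssim\frac Lq.
\]
So at least half of $G_1$ lies inside $S$. It follows that $\nu b=L\lesssim|S|^2\lesssim\nu^2q^4$, that is, $q^{36}\lesssim\nu$. Hence $\nu\geq q$ and $k_2\leq2\nu/q$.

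\textbf{Step 3: removing vertices with many captured edges.} Fix a $k_2$-staircase $R$ capturing $G$. By \eqref{mass}, $\mu_R(S)\lesssim Lq^3$. Let $Z:=\{i:d_R(i,S)\geq D\}$.

Form $U\subset S$ by keeping each vertex independently with probability $1/D$. A vertex $i\in Z$ satisfies $i\notin U$ and $d_R(i,U)\geq1$ with probability at least $(1-1/D)(1-e^{-1})\geq\frac12$. Averaging Lemma~\ref{lemunif}(b) gives
\[
|Z|\lesssim\frac{\mu_R(S)}D+\frac{|S|}D+k_2\lesssim\frac\nu q.
\]
At most $b|Z|\lesssim L/q$ edges of $G_1$ touch $Z$. Therefore the set $G_2$ of edges of $G_1$ inside $S\setminus Z$ has size at least $|G_1|/4\geq L/(8\ell^2)$.

\textbf{Step 4: cutting the chain into groups.} Cut $G_2$, in order, into groups of $g$ consecutive edges, and discard the remainder. Since $L\geq q^{40}$, there are at least $L/(16\ell^2g)$ groups. The \emph{height} of a group is the difference between its first and last sums. Its \emph{width} is the number of edges touching $S$ in the stretch between its first and last edges.

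Because $G_2$ is a chain, the heights add up to at most $2$. The stretches are disjoint, so the widths add up to at most $n|S|\leq2L\nu q^2$. Thus at most $2L/(qg)$ groups have height above $h$, and at most $2L/(qg)$ have width above $W$. Call the other groups \emph{tight}. As $q$ is large, there are at least $L/(32\ell^2g)$ tight groups.

\textbf{Step 5: locating the groups from a sample.} Now form $U\subset S\setminus Z$ by keeping each vertex independently with probability $p$. In each tight group $\Gamma$ we select at least $g/2$ edges $e$, and name their endpoints $i(e)$ and $j(e)$, in such a way that
\begin{equation}\label{learn}
\Pr\big[\text{some edge of $\Gamma$ has both endpoints in $U$}\ \big|\ j(e)\in U,\ i(e)\notin U\big]\geq0.9.
\end{equation}
To do so, call a vertex \emph{big} if it lies on at least $q^4$ edges of $\Gamma$.
\begin{itemize}
\item Suppose that at least $g/2$ edges of $\Gamma$ have a big endpoint. Select these edges and let $j(e)$ be a big endpoint. Using the other neighbours of $j(e)$ in $\Gamma$, the probability in \eqref{learn} is at least $1-(1-p)^{q^4-1}$.
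\item Otherwise, a greedy choice among the edges without a big endpoint gives a matching of size at least $g/(4q^4)=q^7/4$. Select all edges of $\Gamma$ and name their endpoints arbitrarily. At most two edges of the matching meet $e$, so the probability is at least $1-(1-p^2)^{q^7/4-2}$.
\end{itemize}
Both bounds tend to $1$ as $q\to\infty$, which proves \eqref{learn}.

Call a selected edge $e\in\Gamma$ \emph{successful} if the following three conditions hold:
\begin{itemize}
\item $j(e)\in U$ and $i(e)\notin U$;
\item some edge $f\in\Gamma$ has both endpoints in $U$;
\item $i(e)$ has at most $t:=11pb$ neighbours in $U$ in the graph $G_2$.
\end{itemize}
Given the first condition, the expected number of such neighbours other than $j(e)$ is at most $pb$. Since $pb\geq1$, Markov's inequality shows that the third condition fails with conditional probability at most $0.1$. So $e$ is successful with probability at least $0.8\,p(1-p)\geq p/2$. The expected number of successful edges is therefore at least $pL/(128\ell^2)$.

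Let $e$ be successful, with $f$ as above. Then $f\in F(R,U)$, because $R$ captures $G$. Since $\Gamma$ is tight and $U\subset S$, we have $|s_e-s_f|\leq h$, and the stretch between $e$ and $f$ contains at most $W$ edges touching $U$. Hence $R^U$ captures $e$. Also, at most $t$ successful edges have the same $i(e)$. The number of successful edges is thus at most
\[
\sum_{i\notin U}\min\big(t,\,d_{R^U}(i,U)\big).
\]

Since $U\subset S\setminus Z$, we have $|F(R,U)|\leq D|U|/2$. By \eqref{mass2}, $\mu_{R^U}(U)\leq4q^{30}|U|$. Moreover $\EE|U|\leq2p\nu q^2$. Averaging Lemma~\ref{lemunif}(c) now gives
\[
pL\lesssim q^{30}\,p\nu q^2+pb\Big(p\nu q^2+\frac\nu q\Big)=pL\Big(\frac1{q^8}+\frac2q\Big).
\]
This says that $2^\ell\leq c\,\ell^{c'}$ for absolute constants $c,c'$, which is false for large $\ell$. By Step~1 we have a contradiction once $C$ is a large enough absolute constant. Subsets of chains are chains, so every chain has fewer than $Cn$ edges. \qed

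\subsection{Proof of Theorem~\ref{thmmain}}
\label{appmain}

For an edge $e=ij$, write $|P_e|:=|P_{ij}|$, and similarly for other antisymmetric matrices. Order the edges by nondecreasing $|P_e|$, breaking ties arbitrarily. The sums $s_e$ are almost surely distinct. So Proposition~\ref{propchain} provides an $x$ with distinct sums and no chain of more than $Cn$ edges.

Put $v_i:=e^{Tx_i}$, so that $|A^v_e|=\exp(Ts_e)|A_e|$. For $T$ large, $s_e<s_f$ implies $|A^v_e|<|A^v_f|$ for all edges $e,f$ of nonzero amplitude.

We use the classical labelling by longest chains \cite{mirsky}. Let $m(e)\leq Cn$ be the largest size of a chain whose last edge is $e$. If $e$ precedes $f$ and $s_e>s_f$, then $m(f)>m(e)$. So the sums increase along the edges with a given label $m$. Consequently, the points
\[
\big(|A^v_e|,\,|P_e|\big),\qquad m(e)=m,\quad|P_e|\neq0,
\]
listed in order, have positive, strictly increasing first coordinates and positive, nondecreasing second coordinates. Join them by a polygonal line starting at the origin, continue with slope one, and extend to an odd function $\phi_m$. This is a weak basis function, and it is strictly increasing if $P$ is generic. Since $A^v\sim P$, we have $P_{ij}=\phi_{m(ij)}(A^v_{ij})$ for every nonzero entry. Any label works for the zero entries. This proves the first assertion.

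For (i), a regular transitive game has a potential $\Phi$ by Theorem~\ref{thmelo}, and for any potential we can take $A_{ij}:=\Phi_i-\Phi_j$. Conversely, the representation in (i) gives $P_{ij}>0\Leftrightarrow\Phi_i>\Phi_j$, so $P$ is transitive. For (ii), take $A$ of minimum rank, and recall that $A^v$ has the same rank. \qed

\subsection{Proof of Proposition~\ref{proplow}}

Let $N:=\binom n2$, and let $\lambda_N$ be the length of a longest decreasing subsequence of a uniform permutation of $N$ elements. We use three known results.
\begin{itemize}
\item $\lambda_N/\sqrt N\to2$ in probability \cite{LS,VK}.
\item For $0<y<2$ there is $c(y)>0$ such that $\Pr[\lambda_N<y\sqrt N]\leq e^{-c(y)N}$ for large $N$ \cite{DZ}.
\item A list of $m$ real polynomials of degree at most $d$ in $k\leq m$ variables takes at most $(4edm/k)^k$ sign vectors with no zero entry \cite{warren}.
\end{itemize}
Counting low-rank matrices through sign vectors of polynomials is an idea of \cite{AFR}.

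Let $2r$ be the sign-rank. The linear forms $\ln v_i+\ln v_j$, $i<j$, are distinct. So an antisymmetric matrix $A$ with nonzero amplitudes can be rescaled, with $v$ close to $\bm1$, so that its amplitudes become distinct and all strict inequalities between them are kept.

\emph{Upper bound.} Fix a matrix $A$ of rank $2r$ with the given signs and distinct amplitudes. Listed by increasing $|A_e|$, the numbers $|P_e|$ are in uniformly random relative order. Label each edge by the length of a longest decreasing subsequence ending there, and interpolate as in Appendix~\ref{appmain}. This bounds $\tau_P$ by a variable distributed as $\lambda_N$.

\emph{Lower bound.} Call an order on the edges \emph{realizable} if it is the order of increasing amplitudes of an antisymmetric matrix of rank at most $2r$ with distinct amplitudes. Such a matrix is a sum of $r$ disks. The order is determined by the signs of the $\binom N2$ polynomials $|A_e|^2-|A_f|^2$, which have degree $4$ in $2rn$ variables. Hence there are at most $\exp(O(rn\ln n))=\exp(o(N))$ realizable orders. Fix $y<2$. By a union bound, with probability tending to one, the numbers $|P_e|$ have a decreasing subsequence of length at least $y\sqrt N$ in every realizable order.

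On this event, suppose that $M$ weak basis functions reconstruct $P$ from an antisymmetric $A\sim P$ of rank $2r$. Give each edge the label of its positive entry. Rescaling $A$ as above yields a realizable order along which $|A_e|$ is nondecreasing. If $e$ precedes $f$ in this order and $|P_e|>|P_f|$, then $e$ and $f$ have different labels. Therefore $M\geq y\sqrt N$. Since $2\sqrt N/n\to\sqrt2$, the result follows. \qed

\subsection{Proof of Theorem~\ref{thmcyc}}

\textbf{Part (i).} Direction ``$\Rightarrow$''. If $P$ is transitive, it has a potential, so $r=1$. A single disk with the signs of $P$ is not cyclic.

Direction ``$\Leftarrow$''. We first recall an observation of \cite{BCG}: a regular disk containing a $3$-cycle is cyclic. If $1\to2\to3\to1$ in the disk, then the identity
\[
\det(z_2,z_3)\,z_1+\det(z_3,z_1)\,z_2+\det(z_1,z_2)\,z_3=0
\]
has positive coefficients. So the $z_i$ lie in no closed half-plane bounded by a line through the origin. All angles between consecutive $z_i$ are then in $(0,\pi)$, and the counterclockwise order is a maximal cycle.

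Since $P$ is regular and not transitive, it has a $3$-cycle, say $1\to2\to3\to1$. If $r=1$ we are done, so let $r\geq2$. Equip $(\R^2)^r$ with the nondegenerate alternating form $\omega(z,z'):=\sum_k\det(z^k,z'^k)$. There are vectors $z_1,\dots,z_n$ such that $Q_{ij}:=\omega(z_i,z_j)$ satisfies $Q\sim P$. By regularity, small perturbations keep these signs. We may therefore assume that $z_1,z_2,z_3$ are linearly independent.

Write the positive vector $(Q_{23},Q_{31},Q_{12})$ as a sum of positive vectors $c^1,\dots,c^r\in\R^3$, with $c^1$ and $c^2$ not proportional. Define $y_1,y_2,y_3\in(\R^2)^r$ by
\[
y_1^k:=(1,0),\qquad y_2^k:=(0,c_3^k),\qquad y_3^k:=-\big(c_1^ky_1^k+c_2^ky_2^k\big)/c_3^k.
\]
Then $(\det(y_2^k,y_3^k),\det(y_3^k,y_1^k),\det(y_1^k,y_2^k))=c^k$. Hence $\omega(y_i,y_j)=Q_{ij}$ for $i,j\leq3$. The coefficient vector of a linear relation among $y_1,y_2,y_3$ is a multiple of both $c^1$ and $c^2$, so these three vectors are independent.

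Witt's theorem \cite[Chapter III]{artin} states that a form-preserving linear isomorphism between subspaces of a finite-dimensional nondegenerate alternating space extends to a form-preserving automorphism of the space. Extend $z_i\mapsto y_i$ ($i\leq3$) in this way, and apply the extension to all the $z_i$. The matrix $Q$ is unchanged, and each of the $r$ coordinate disks now contains the cycle $1\to2\to3\to1$. A last small perturbation makes these disks regular, hence cyclic.

\textbf{Part (ii).} Label the players so that $\OO$ is $1\to2\to\dots\to n\to1$. Call $i$ and $i+1$ \emph{adjacent}, with indices modulo $n$. Call a disk, given by vectors $z_1,\dots,z_n\in\R^2$, \emph{neutral} if it vanishes on all adjacent pairs and some $z_i$ is zero.

\begin{lemma}\label{lemneutral}
Every neutral disk is a limit of disks having $\OO$ as a maximal cycle.
\end{lemma}

\textbf{Proof.} The zero vectors cut $\OO$ into paths of nonzero vectors. On each path, $z_i=\lambda_iu$ for a unit vector $u$ and nonzero reals $\lambda_i$. Choose $u'$ with $\det(u,u')=1$, and reals $a_i$ with $a_{i+1}-a_i=\sign(\lambda_i\lambda_{i+1})$ along the path. Replace $z_i$ by $\lambda_i(u+\eta a_iu')$, with $\eta>0$ small. The determinants along the path become $\eta|\lambda_i\lambda_{i+1}|>0$. A further small perturbation makes all nonzero vectors pairwise independent.

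Now replace the zero vectors one at a time. The current vector has at most two nonzero neighbours, and they are independent. The conditions that its determinants with them have the signs required by $\OO$ therefore define a nonempty open cone. Choose in this cone an arbitrarily short vector that is parallel to none of the nonzero vectors. \qed

\medskip
It now suffices to find neutral disks whose sum has the sign of $P$ on every non-adjacent pair. After small perturbations as in Lemma~\ref{lemneutral}, those signs persist, and every disk agrees with $P$ on the adjacent pairs.

The \emph{star} of a player $a$ is given by $z_a:=(1,0)$, $z_{a\pm1}:=0$, and $z_j:=(0,P_{aj})$ for the other players. (Similar one-player corrections appear in \cite{RVM}.) It is neutral, equals $P$ on the non-adjacent pairs containing $a$, and vanishes elsewhere. The stars of players $1,\dots,n-2$ cover all non-adjacent pairs. This gives the bound $n-2$.

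For the other bound, fix $Q\sim P$ that is a sum of $r$ disks. Colour each player $i\leq3\lfloor n/3\rfloor$ by $i\bmod3$. No adjacent pair lies within a colour class, and the adjacent pairs between any two classes form a matching. We use three families of neutral disks.

\emph{Pairs with different colours.} For each of the three pairs of classes $X,Y$, choose reals $(t_i)_{i\in X\cup Y}$ such that, for $i\neq j$, we have $t_i=t_j$ exactly when $i$ and $j$ are adjacent. The matrix $(Q_{ij}(t_j-t_i))_{i\in X,j\in Y}$ has rank at most $4r$. As $X$ and $Y$ are disjoint, its entries can be written $\sum_{k=1}^{4r}\rho_i^k\rho_j^k$ with $\rho^k\in\R^{X\cup Y}$. Let $z_i^k:=\rho_i^k\,(1,t_i)$ on $X\cup Y$, and $z_i^k:=0$ elsewhere. These $4r$ disks are neutral, and for $i\in X$, $j\in Y$,
\[
\sum_k\det(z_i^k,z_j^k)=\sum_k\rho_i^k\rho_j^k\,(t_j-t_i)=Q_{ij}\,(t_j-t_i)^2.
\]
This has the sign of $P_{ij}$ when $i$ and $j$ are not adjacent. The only other pairs affected lie within $X$ or within $Y$.

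\emph{Pairs with the same colour.} For each class $X$, take the $r$ disks of $Q$ and set their vectors to zero outside $X$. These disks are neutral. Their sum equals $Q$ within $X$ and vanishes elsewhere. Multiply them by a constant large enough to dominate the first family on the pairs within $X$.

\emph{Uncoloured players.} There are at most two of them, and the first two families vanish on all pairs containing one. Add their stars.

The sum has the sign of $P$ on all non-adjacent pairs, and it uses at most $12r+3r+2=15r+2$ disks. \qed

\end{document}
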